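\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathcal D}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ff}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\An}[1]{\|#1\|_{A_1(\D)}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the two-norm bound\\ for greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temlyakov estimated the error of greedy expansions in terms of
$\|f\|^{1-\al}\An{f}^{\al}$. We give a shorter proof of his theorem, for the
whole range of the parameters and with a better constant. The proof follows one
sequence, a negative power of the error, and rests on one inequality: at each step
this sequence grows by at least the coefficient of the expansion. It needs neither
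a lemma on recursive sequences nor interpolation in $\al$. The same argument works
in Hilbert spaces and in Banach spaces with a modulus of smoothness of power type.
\end{abstract}

\section{Introduction}
\label{I}

The general problem is the following. An algorithm approximates an element $f$ of a
real Banach space $X$, and $f$ is known to have finite norm in a smaller space $Y$.
One wants to estimate the error by a multiple of $\|f\|_X^{1-\al}\|f\|_Y^{\al}$,
which may be much smaller than $\|f\|_Y$. Temlyakov \cite{T23} obtained estimates
of this kind, of the right order, for greedy expansions. Our purpose is to simplify
their proof.

Here the space $Y$ comes from a \emph{dictionary}, that is, a set $\D=-\D$ of unit
vectors with dense linear span in $X$. Let $A_1(\D)$ be the closed convex hull of
$\D$, and let
$$
\An{h}:=\inf\{M>0:\ h/M\in A_1(\D)\}.
$$
On the subspace where it is finite, this is a norm. It dominates $\|h\|$ and equals
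$1$ on $\D$. A closed half-space containing $\D$ contains $A_1(\D)$. Hence for $h$
in this subspace and for every bounded linear functional $F$,
\begin{equation}\label{dual}
F(h)\le \An{h}\,\sup_{g\in\D}F(g).
\end{equation}
We use no other facts about dictionaries.

The basic example is the Pure Greedy Algorithm (PGA) in a Hilbert space $H$. It
starts from $f_0=f$ and forms the residuals
$f_m=f_{m-1}-\ip{f_{m-1}}{\ff_m}\ff_m$, where $\ff_m\in\D$ has the largest inner
product with $f_{m-1}$. Write $\ga_m(\al,H)$ for the least constant such that
$$
\|f_m\|\le \ga_m(\al,H)\,\|f\|^{1-\al}\An{f}^{\al}
$$
for all $\D$, all $f$ with $\An{f}<\infty$, and all realizations of the algorithm.

The case $\al=1$ is classical; see \cite[Ch.~2]{Tbook}. DeVore and Temlyakov
\cite{DT} proved that $\ga_m(1,H)\le m^{-1/6}$. Sil'nichenko \cite{Sil} reached an
exponent of about $0.182$, and Klusowski and Siegel \cite{KS}, refining a
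construction of Livshits \cite{Liv}, showed that his exponent is the best possible.
For $0<\al\le 1/3$ and infinite-dimensional $H$ it is shown in \cite{T23} that
\begin{equation}\label{pg}
\tfrac12\, m^{-\al/2}\le\ga_m(\al,H)\le m^{-\al/2},
\end{equation}
which is the same order as for the Orthogonal Greedy Algorithm. The upper bound is
a special case of the main theorem of \cite{T23}, stated below as
Theorem~\ref{known}. That theorem allows a weakness parameter $t$ and a step
parameter $b$.

All the proofs of it that we know, including the recent one of Spivak and Temlyakov
\cite{ST}, follow the plan developed in \cite{DT,T00,T07}. They introduce the sum
$B_m$ of $\An{f}$ and the first $m$ coefficients of the expansion, and then take
four steps:
\begin{itemize}
\item[(i)] show that $\|f_m\|^2B_m^{(2-b)t}$ does not increase;
\item[(ii)] derive a nonlinear recursive inequality for $\|f_m\|^2B_m^{-2}$ and
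solve it by a lemma on sequences with $x_{m+1}\le x_m(1-Cx_m)$;
\item[(iii)] eliminate $B_m$ between the two estimates, which gives the largest
admissible $\al$;
\item[(iv)] pass to smaller $\al$ by a second lemma.
\end{itemize}

We keep the idea of step (i), which is due to DeVore and Temlyakov, and put it in
the following form: a suitable negative power of the error grows at each step by at
least the coefficient used at that step. Our observation is that this inequality
already contains the rate of convergence. One only has to square it and sum. Steps
(ii)--(iv) and the sequence $B_m$ are then not needed. Telescoping of squares is of
course a standard device. Novikov \cite[Lemma~4.3]{Nov}, for example, applies it to
partial sums in his study of the convergence criterion for the Weak Greedy
Algorithm.

Section~\ref{H} contains the proof for Hilbert spaces. In Section~\ref{B} the same
argument gives the Banach space theorem of \cite{T23}. Neither proof relies on a
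cited result.

\section{Hilbert spaces. The rate of the Weak Greedy Algorithm with parameter $b$}
\label{H}

Fix $t,b\in(0,1]$ and a dictionary $\D$ in a real Hilbert space $H$.

\medskip
{\bf Weak Greedy Algorithm with parameter $b$ (WGA$(t,b)$).} Start from $f_0:=f$.
Step $k\ge1$ consists of two operations:

1) select $\ff_k\in\D$ with
$\ip{f_{k-1}}{\ff_k}\ge t\sup_{g\in\D}\ip{f_{k-1}}{g}$;

2) put $f_k:=f_{k-1}-b\ip{f_{k-1}}{\ff_k}\ff_k$.
\medskip

The approximant after $m$ steps is $f-f_m$, and the PGA is the WGA$(1,1)$. Set
\begin{equation}\label{gam}
\ga_m^{t,b}(\al,H):=\sup\frac{\|f_m\|}{\|f\|^{1-\al}\An{f}^{\al}},
\end{equation}
where $\D$, the element $f$ with $0<\An{f}<\infty$, and the realization of the
algorithm all vary. The result in question is the following.

\begin{Theorem}[{\cite[Theorem 2.2]{T23}}]\label{known}
If $0<\al\le\frac{(2-b)t}{(2-b)t+2}$, then in every Hilbert space
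$$
\ga_m^{t,b}(\al,H)\le(1+mb(2-b)t)^{-\al/2}.
$$
\end{Theorem}

The argument in \cite{T23} gives this bound with $t^2$ in place of $t$, and it is
quoted with $t^2$ in \cite{ST}. Since $2b\ge b(2-b)$, the next theorem contains
both versions.

\begin{Theorem}\label{main}
If $0<\al\le\frac{(2-b)t}{(2-b)t+2}$, then in every Hilbert space
\begin{equation}\label{bound}
\ga_m^{t,b}(\al,H)\le(1+2btm)^{-\al/2}.
\end{equation}
\end{Theorem}

\begin{proof}
Write $a_k:=\|f_k\|^2$ and $y_k:=\ip{f_{k-1}}{\ff_k}\ge0$. Expanding the square
gives $a_{k-1}-a_k=b(2-b)y_k^2\ge0$. We may assume that $f_m\ne0$ and, by
homogeneity, that $\|f\|^{1-\al}\An{f}^{\al}=1$. For $0\le k\le m$ put
$$
R_k:=a_k^{-\la},\qquad \la:=\frac{1-\al}{2\al}.
$$
The normalization means that $R_0=\An{f}$, and the condition on $\al$ means that
$\la(2-b)t\ge1$.

Suppose that $\An{f_{k-1}}\le R_{k-1}$. Then the choice of $\ff_k$ and (\ref{dual})
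with $F=\ip{f_{k-1}}{\cdot}$, $h=f_{k-1}$ give
\begin{equation}\label{H1}
y_kR_{k-1}\ge t\,a_{k-1}.
\end{equation}
The convex function $a^{-\la}$ lies above its tangent at $a_{k-1}$, so
\begin{equation}\label{H2}
R_k-R_{k-1}\ \ge\ \la\,\frac{R_{k-1}}{a_{k-1}}\,b(2-b)y_k^2
\ \ge\ \la(2-b)t\cdot by_k\ \ge\ by_k .
\end{equation}
Hence $\An{f_k}\le R_{k-1}+by_k\le R_k$, and by induction (\ref{H1}) and (\ref{H2})
hold for $k=1,\dots,m$. They imply
$$
R_k^2-R_{k-1}^2\ge 2by_kR_{k-1}\ge 2bt\,a_m .
$$
Summing over $k$ and using $R_0^2\ge a_0\ge a_m$, we obtain
\[
1+2btm\le R_m^2/a_m=\|f_m\|^{-2/\al}. \qedhere
\]
\end{proof}

For the PGA with $\al=1/3$ the sequence in the proof is just $R_k=\|f_k\|^{-2}$.
The case $t=b=1$ of (\ref{bound}) gives the upper bound in (\ref{pg}).

\begin{Remark}\label{seq}
Let step $k$ use its own weakness parameter $t_k\in(0,1]$, and let $\al$ be
admissible for $t:=\min_{k\le m}t_k$. Then (\ref{H1}) holds with $t_k$ in place of
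$t$, inequality (\ref{H2}) is unchanged, and the summation gives
$$
\|f_m\|\le\Bigl(1+2b\sum_{k=1}^m t_k\Bigr)^{-\al/2}\|f\|^{1-\al}\An{f}^{\al}.
$$
This contains \cite[Theorem~2.3]{ST}, where $\{t_k\}$ is nonincreasing and
$b(2-b)\sum t_k^2$ stands in place of $2b\sum t_k$.
\end{Remark}

{\bf Lower bounds.} The orthonormal example of \cite{T23} shows that (\ref{bound})
is within a factor of $2$ of the truth for all admissible parameters. Let $H$ be
infinite-dimensional, let $\D$ consist of an orthonormal basis and its negative,
and let $m\ge1$. Take for $f$ a sum of $n:=\lceil 2b(2-b)m\rceil$ distinct basis
vectors, so that $\|f\|^2=n$ and $\An{f}\le n$. Each step multiplies one coordinate
of the residual by $1-b$. Thus $y_k\le1$ and
$\|f_m\|^2\ge n-b(2-b)m\ge n/2$, whence
$$
\ga_m^{t,b}(\al,H)\ge 2^{-1/2}n^{-\al/2}.
$$
For $b=1$ we have $n=2m$, and the lower bound in (\ref{pg}) follows. In general
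$n\le1+4bm\le(2/t)(1+2btm)$. Also $(2/t)^{\al}\le2$, because $2/t\le2^{1+1/t}$ and
every admissible $\al$ is at most $t/(1+t)$. Therefore, under the assumption of
Theorem~\ref{main},
$$
\tfrac12(1+2btm)^{-\al/2}\le\ga_m^{t,b}(\al,H)\le(1+2btm)^{-\al/2}.
$$

\section{Dual greedy expansions in Banach spaces}
\label{B}

Let $X$ be a real Banach space whose modulus of smoothness
$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\Bigl(\frac{\|x+uy\|+\|x-uy\|}{2}-1\Bigr)
$$
satisfies $\rho(u)\le\mu(u):=\ga u^q$ for $u\ge0$, where $1<q\le2$. Put
$p:=q/(q-1)$. In such a space every $h\ne0$ has a unique norming functional $F_h$,
defined by $\|F_h\|=1$ and $F_h(h)=\|h\|$. Write
$r_\D(h):=\sup_{g\in\D}F_h(g)$, which is positive for every dictionary $\D$. The
following algorithms come from \cite{T07}. Fix $t\in(0,1]$ and $b\in(0,1)$.

\medskip
{\bf Dual Greedy Algorithms DGA$(t,b,\mu)$ and DGA$(t,b,\mu)^*$.} Start from
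$f_0:=f$. If $f_{k-1}=0$, all later residuals are zero. Otherwise step $k$ consists
of three operations:

1) select $\ff_k\in\D$ with $F_{f_{k-1}}(\ff_k)\ge t\,r_\D(f_{k-1})$;

2) find $c_k>0$ such that
\begin{equation}\label{ck}
\|f_{k-1}\|\,\mu\bigl(c_k/\|f_{k-1}\|\bigr)=\frac b2\,c_ky_k,
\end{equation}
where $y_k:=t\,r_\D(f_{k-1})$ for the DGA$(t,b,\mu)$ and
$y_k:=F_{f_{k-1}}(\ff_k)$ for the DGA$(t,b,\mu)^*$;

3) put $f_k:=f_{k-1}-c_k\ff_k$.
\medskip

Let $\ga_m^{t,b,\mu}(\al,X)$ be the supremum in (\ref{gam}) for either of the two
algorithms, and set
$$
\kappa:=\Bigl(\frac{bt}{2\ga}\Bigr)^{p-1}.
$$
In this notation Theorem~3.2 of \cite{T23} is the bound
$\ga_m^{t,b,\mu}(\al,X)\le(1+t(1-b)\kappa m)^{-\al/p}$, for the range of $\al$
given below. We prove it with the larger factor $p$ in place of $t(1-b)$.

\begin{Theorem}\label{banach}
Let $\rho(u)\le\ga u^q$, $1<q\le2$. If $0<\al\le\frac{t(1-b)}{1+t(1-b)}$, then for
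both algorithms
\begin{equation}\label{Bbound}
\ga_m^{t,b,\mu}(\al,X)\le(1+p\kappa m)^{-\al/p}.
\end{equation}
\end{Theorem}

\begin{proof}
As before, assume that $f_m\ne0$ and $\|f\|^{1-\al}\An{f}^{\al}=1$. This time write
$a_k:=\|f_k\|$. For both algorithms
$$
t\,r_\D(f_{k-1})\le y_k\le F_{f_{k-1}}(\ff_k),\qquad
c_k=a_{k-1}\Bigl(\frac{by_k}{2\ga}\Bigr)^{p-1},
$$
the last formula being the solution of (\ref{ck}). Applying $F_{f_{k-1}}$ we see
that $\|f_{k-1}+c_k\ff_k\|\ge a_{k-1}+c_ky_k$, while the definition of $\rho$ and
(\ref{ck}) give
$$
a_k+\|f_{k-1}+c_k\ff_k\|\le 2a_{k-1}\bigl(1+\mu(c_k/a_{k-1})\bigr)
=2a_{k-1}+bc_ky_k .
$$
Thus $a_{k-1}-a_k\ge(1-b)c_ky_k\ge0$. Put
$$
R_k:=a_k^{-\la},\qquad \la:=\frac{1-\al}{\al},
$$
so that $R_0=\An{f}$ and $\la(1-b)t\ge1$.

Suppose that $\An{f_{k-1}}\le R_{k-1}$. Then (\ref{dual}) with $F=F_{f_{k-1}}$,
$h=f_{k-1}$ gives
\begin{equation}\label{B1}
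y_kR_{k-1}\ge t\,a_{k-1},
\end{equation}
and by the convexity of $a^{-\la}$,
\begin{equation}\label{B2}
R_k-R_{k-1}\ge\la\,\frac{R_{k-1}}{a_{k-1}}\,(1-b)c_ky_k\ge c_k .
\end{equation}
Hence $\An{f_k}\le R_{k-1}+c_k\le R_k$, and by induction (\ref{B1}) and (\ref{B2})
hold for $k=1,\dots,m$. They imply
$$
R_k^p-R_{k-1}^p\ge pR_{k-1}^{p-1}c_k
=p\,a_{k-1}\Bigl(\frac{by_kR_{k-1}}{2\ga}\Bigr)^{p-1}
\ge p\kappa\,a_{k-1}^p\ge p\kappa\,a_m^p .
$$
Summing over $k$ and using $R_0\ge a_0\ge a_m$, we obtain
\[
1+p\kappa m\le (R_m/a_m)^p=\|f_m\|^{-p/\al}. \qedhere
\]
\end{proof}

\begin{Remark}
For a weakness sequence $\{t_k\}$, with $\al$ admissible for $\min_{k\le m}t_k$,
the change described in Remark~\ref{seq} replaces $\kappa m$ in (\ref{Bbound}) by
$\sum_{k\le m}(bt_k/(2\ga))^{p-1}$. In the limiting case $\al=0$ both
(\ref{bound}) and (\ref{Bbound}) reduce to $\|f_m\|\le\|f\|$. This was shown at the
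start of each proof, by an argument that is also valid for $b=1$.
\end{Remark}

In a Hilbert space one can take $\mu(u)=u^2/2$. Then the DGA$(t,b,\mu)^*$ is the
WGA$(t,b)$, and $p\kappa=2bt$. So (\ref{Bbound}) becomes exactly (\ref{bound}),
although Theorem~\ref{main} gives it for a wider range of $\al$.

\medskip
{\bf A remark on lower bounds.} As noted in \cite{T23}, the power of $m$ in
(\ref{Bbound}) cannot be improved in this class of spaces. Take $X=\ell_q$ with the
dictionary $\{\pm e_j\}$ of coordinate vectors, and let $f=e_1+\dots+e_{2m}$. After
$m$ steps at least $m$ coordinates of the residual still equal $1$. The ratio in
(\ref{gam}) is therefore at least
$2^{-1/q}(2m)^{-\al/p}\ge\frac12m^{-\al/p}$.

\end{document}
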